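# Sharp Guarantees for Random-Direction Activation Selection in Rotation-Based Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

ThinQuant (Makni, Lucas and Mazumder, 2026) calibrates a quantization rotation on a small set of activations, chosen because they are often extreme along random directions. Suppose the activations in $\mathbb R^d$ have norm at most $H$, and the selected set misses the extreme activation along a random direction with probability $q$. Its authors prove that selection lowers the $\ell_\infty$ objective under a Haar rotation by at most $H\sqrt{3q}$ in expectation. We determine the worst-case loss up to universal constants for every $d\ge2$ and $q\in(0,1)$. For $e^{-d}\le q\le1/2$ it has order
$$H\,\frac{\log(1+qd)}{\sqrt{d\log(d+1/q)}},$$
with no dependence on the number of activations. We also find the exact leading constant as $d\to\infty$, for all $e^{-o(d)}\le q\le 1/2$. It follows that the best dimension-free bound is $(c_*+o(1))H\sqrt{q/\log(1/q)}$ as $q\to0$, with an explicit constant $c_*\approx0.70$. Finally, we determine the effect of the activation budget. For $1/d\le q\le 1/2$ and $d,B\to\infty$, a set of $B$ activations retains at least the fraction
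$$\sqrt{\frac{\log(1/q)\log(Bd)}{\log d\,\log(B/q)}}-o(1)$$
of the expected objective, and this fraction is optimal.

## 1 Introduction

A few very large coordinates can make the activations of a language model hard to quantize. An orthogonal change of basis spreads these coordinates out and can be folded into the adjacent weights. The basis may be random, as in QuaRot [1], or fitted to calibration data, as in SpinQuant [11] and DartQuant [14]. Fitting is costly when the calibration set contains millions of vectors.

Makni, Lucas and Mazumder [12] reduce this cost in ThinQuant. They draw Gaussian directions, record the activation with the largest absolute projection on each, and keep the most frequent winners. Let $F$ and $F_{\mathcal I}$ be the $\ell_\infty$ objectives of the full and selected sets. Let $H$ be the largest activation norm, and let $q$ be the probability that a fresh direction is won by a discarded activation. Theorem 1 of [12] states that, for a Haar rotation $R$,
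$$\mathbb E\,[F(R)-F_{\mathcal I}(R)]\le H\sqrt{3q}.\tag{1}$$

This bound does not reflect the scale of the objective. For $N$ activations in $\mathbb R^d$ we have $\mathbb EF\le H\sqrt{2\log(2Nd)/d}$. Hence the right side of (1) exceeds the entire objective once $q$ is larger than about $\log(Nd)/d$.

The correct rate comes from isoperimetry. The error along a single direction is a Lipschitz function that vanishes outside a set of measure $q$, so its tail decays quickly. A rotation tests $d$ directions, which produces a transition at $q=1/d$. Below the transition the loss is nearly linear in $q$, and above it the loss grows only logarithmically. The exact constant and the effect of the budget also depend on the convexity of the selected hull. Our **contributions** are the following.

- **The optimal rate in every dimension.** We prove upper and lower bounds that match up to universal constants for all $d\ge2$ and $q\in(0,1)$ (Theorem 1). For fixed $q$, the loss is $O(H\sqrt{\log d/d})$, however large $N$ is.
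- **The exact constant.** We compute the worst-case loss to within a factor $1+o(1)$ and show that a ball with one discarded spike is asymptotically extremal (Theorem 2). This yields the optimal dimension-free replacement for (1) as $q\to0$ (Corollary 3).
- **The value of a small budget.** We find the fraction of the expected objective that $B$ selected activations must retain (Theorem 4). This guarantee is multiplicative and does not involve $H$.

The lower bounds persist for the sets that the selection algorithm returns with high probability when it uses many directions (Proposition 5).

## 2 Related work

**Selecting extreme points.** The closest result is (1), which to our knowledge is the best previous bound on this expected loss. We take the problem from [12], together with the step that bounds the loss by the errors along individual rows. The selection rule has earlier precedents, including Damle and Sun [5].

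Graham and Oberman [7, Theorem 3.4] use spherical caps to bound the Hausdorff distance between the full and selected hulls by $O(Hq^{1/(d-1)})$. This controls every rotation, but it is small only when $q$ is exponentially small in $d$. Combined with a union bound over rows, it gives the upper bound in the first regime of Theorem 1 up to a factor $d$. Bhattacharyya, Kannan and Kumar [3] relate the distance from a polytope with few vertices to the probability of separation by a random hyperplane. Both works concern Euclidean distance, which does not capture the $d^{-1/2}$ scale of a random basis.

**Geometric tools.** We use the spherical and Gaussian isoperimetric inequalities [10], the Bakry–Ledoux inequality [2], and needle decomposition. The last technique goes back to Gromov–Milman and Lovász–Simonovits, and we use Klartag's formulation [8].

The variance computation in Lemma 7 is the one used for random bases by Goldstein, Lebowitz, Tumulka and Zanghì [6]. The martingale in the same lemma follows Klartag and Regev [9]. Lemma 10 adapts Nazarov's argument for Gaussian perimeter [13, 4]. Vijaykumar [15] gives a related scale-free density bound; the version we need keeps the tail probability as a factor.

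## 3 Method

We first define the worst-case loss. We then determine its order (Section 3.2), its leading constant (Section 3.3) and its dependence on the budget (Section 3.4).

Logarithms are natural, and $\lesssim$ and $\asymp$ hide universal constants. Asymptotic statements hold along every admissible sequence of parameters, so their proofs may pass to subsequences.

### 3.1 The selection problem

**Calibration objectives.** Let $\sigma$ be the uniform probability measure on $S^{d-1}$, where $d\ge2$. Let $R$ be Haar distributed on $\mathrm{SO}(d)$, with rows $r_1,\dots,r_d$. For a nonempty compact set $Y\subset\mathbb R^d$, put
$$h_Y(u)=\max_{y\in Y}|u^{\mathsf T}y|,\qquad F_Y(R)=\max_{y\in Y}\|Ry\|_\infty=\max_k h_Y(r_k).$$

An *instance* consists of a set $\mathcal A=\{x_1,\dots,x_N\}$ with $H=\max_i\|x_i\|_2>0$ and a nonempty set $\mathcal I\subseteq[N]$. Activations that are equal up to sign are identified. We write $h,F$ for the functions of $\mathcal A$, and $h_{\mathcal I},F_{\mathcal I}$ for those of $\{x_i:i\in\mathcal I\}$. The *loss* and the *miss probability* are
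$$D=F(R)-F_{\mathcal I}(R),\qquad q(\mathcal I)=\sigma(h>h_{\mathcal I}).$$
Ties have probability zero, so $q(\mathcal I)$ is the quantity appearing in (1).

**Worst-case loss.** Define
$$\Delta(d,q)=\sup\big\{\mathbb ED/H:\ \text{instances in }\mathbb R^d\text{ with }q(\mathcal I)\le q\big\}.$$
Let $\Delta_B(d,q)$ be the same supremum restricted to $|\mathcal I|\le B$. In this notation, (1) says that $\Delta(d,q)\le\sqrt{3q}$.

### 3.2 The optimal rate in every dimension

Let $v(\theta)$ be the measure of a spherical cap of angular radius $\theta$, with $v=0$ for $\theta\le0$ and $v=1$ for $\theta\ge\pi$. For $s\in(0,1)$, let $\theta_s$ solve $v(\theta_s)=s$, and put $J(s)=v'(\theta_s)$. Define
$$\Psi_d(q)=\int_0^{\theta_q}\min\{1,d\,v(\theta)\}\,\mathrm d\theta=\int_0^q\frac{\min\{1,sd\}}{J(s)}\,\mathrm ds .$$

**Theorem 1 (Optimal approximation guarantee).** *For every $d\ge2$ and $q\in(0,1)$,*
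$$\tfrac1{201}\Psi_d(q)\le\Delta(d,q)\le2\Psi_d(q).$$
*Consequently,*
$$\Delta(d,q)\asymp\begin{cases}
q^{d/(d-1)}, & 0<q\le e^{-d},\\[3pt]
q\sqrt{d/\log(1/q)}, & e^{-d}\le q\le 1/d,\\[3pt]
\big(1+\log(qd)\big)\big/\sqrt{d\log d}, & 1/d\le q\le 1/2,\\[3pt]
\min\big\{1,\sqrt{\log(d/(1-q))/d}\big\}, & 1/2\le q<1.
\end{cases}$$
*Moreover, every instance with $q(\mathcal I)\le q$ satisfies $\Pr[D>tH]\le d\,v(\theta_q-t/2)$ for all $t\ge0$.*

Appendix B contains the proof. The upper bound applies spherical isoperimetry to $h-h_{\mathcal I}$. For the lower bound, the principal example selects a ball and discards one unit vector outside it. A cylinder replaces the ball when $q$ is exponentially small. The ball and the unit vector exchange roles when $q$ is near one.

### 3.3 The exact constant

Write $\operatorname{Ein}(\lambda)=\int_0^\lambda(1-e^{-x})\,\mathrm dx/x$.

**Theorem 2 (Exact asymptotic loss).** *Let $d\to\infty$, with $q\le1/2$ and $\log(1/q)=o(d)$. Then*
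$$\Delta(d,q)\sim\Gamma_d(q):=\frac1{\sqrt{2d}}\int_0^q\frac{1-e^{-sd}}{s\sqrt{\log(1/s)}}\,\mathrm ds .$$
*The right side satisfies*
$$\Gamma_d(q)\sim\begin{cases}\operatorname{Ein}(qd)\big/\sqrt{2d\log(1/q)},& qd=O(1),\\[3pt] \sqrt{2/d}\,\big(\sqrt{\log d}-\sqrt{\log(1/q)}\big),& qd\to\infty.\end{cases}\tag{2}$$

Appendix C contains the proof. The difficult case is $qd=O(1)$. The function $h-h_{\mathcal I}$ can have slope close to $2H$, because $h$ may rise while $h_{\mathcal I}$ falls. Isoperimetry alone therefore loses a factor of two.

However, the other rows of $R$ usually keep $F_{\mathcal I}$ above a level close to the median of $h_{\mathcal I}$. We may therefore truncate $h_{\mathcal I}$ from below at that level. We then decompose the sphere into geodesic arcs. Along a typical arc, convexity prevents the truncated function from falling appreciably on the part that matters, and the effective slope becomes $H$.

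**Corollary 3 (Optimal dimension-free bound).** *As $q\to0$,*
$$\sup_{d\ge2}\Delta(d,q)\sim c_*\sqrt{\frac q{\log(1/q)}},\qquad c_*=\max_{\lambda>0}\frac{\operatorname{Ein}(\lambda)}{\sqrt{2\lambda}}\approx0.70 .$$

*Proof.* Put $\ell=\log(1/q)$ and $\lambda=qd$, and consider the ratio $\Delta(d,q)/\sqrt{q/\ell}$. By Theorem 1, it is $O(\sqrt{q\ell}+\sqrt\lambda)$ for $\lambda\le1$, and $O((1+\log\lambda)/\sqrt\lambda)$ for $\lambda\ge1$. We may thus restrict $\lambda$ to a large compact subset of $(0,\infty)$. On that set, Theorem 2 shows that the ratio is $\operatorname{Ein}(\lambda)/\sqrt{2\lambda}+o(1)$, uniformly. The available values of $\lambda$ are spaced $q$ apart, so the supremum tends to $c_*$. ∎

### 3.4 The effect of the activation budget

Approximating a ball takes many points, so a small budget should improve the guarantee. For $1/d\le q\le1/2$, define
$$\tau=\sqrt{\frac{\log(1/q)\,\log(Bd)}{\log d\,\log(B/q)}}\in(0,1].$$

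**Theorem 4 (Sharp guarantee under a budget).** *Let $d\to\infty$ and $B\to\infty$, with $1/d\le q\le1/2$. Then*
$$\Delta_B(d,q)=(1-\tau+o(1))\sqrt{\frac{2\log d}{d}},\qquad \inf\frac{\mathbb EF_{\mathcal I}(R)}{\mathbb EF(R)}=\tau+o(1),$$
*where the infimum is over instances in $\mathbb R^d$ with $|\mathcal I|\le B$ and $q(\mathcal I)\le q$.*

Appendix D contains the proof. Isoperimetry limits how fast the upper quantiles of $h$ can grow. Because $h_{\mathcal I}$ is a maximum of only $2B$ linear functions, its quantiles must also grow at some minimum rate. The theorem compares these two rates.

**Interpretation.** The definition of $\tau$ is equivalent to
$$1-\tau^2=\frac{\log B}{\log(B/q)}\cdot\frac{\log(qd)}{\log d}.\tag{3}$$
Thus almost all of the objective is retained if $q=d^{-1+o(1)}$, or if $\log B=o(\log(1/q))$.

**Hard instances for the algorithm.** Algorithm 1 of [12] keeps the most frequent winners among $M$ Gaussian directions. The next statement shows that this rule does not avoid our lower bounds.

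**Proposition 5.** *Take an instance with $0<q(\mathcal I)<1$, and let $\eta\in(0,1)$. There is an instance $(\mathcal A',\mathcal I')$ with*
$$H'\le H,\quad |\mathcal I'|\le|\mathcal I|,\quad q(\mathcal I')\le q(\mathcal I),\quad F'\ge F-2\eta H,\quad F_{\mathcal I'}\le F_{\mathcal I},$$
*on which the algorithm with budget $|\mathcal I'|$ returns $\mathcal I'$ with probability tending to one as $M\to\infty$.*

*Proof.* Delete the selected points that win with probability zero, and let $\mathcal I'$ index the remaining selected points. This changes neither $h$ nor the miss probability. Since $0<q(\mathcal I)<1$, the hull $K=\operatorname{conv}(\pm\mathcal A)$ has dimension at least two. It therefore contains the vertices $z_1,\dots,z_k$ of a small centered regular $k$-gon.

Replace each discarded point $x$ by the $k$ points $(1-\eta)x+\eta z_j$. These points lie in $K$, so no selected point loses winning probability. They lie within $2\eta H$ of $x$, so $F$ falls by at most $2\eta H$. The $j$th replacement can win along $u$ only if $z_j$ maximizes or minimizes $u^{\mathsf T}z$ on the polygon, which has probability at most $2/k$.

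For large $k$, every selected point therefore wins more often than every discarded point. The law of large numbers completes the proof. ∎

## 4 Numerical comparison

Let $a_s$ be the standard normal quantile with upper tail $s$. For $d\ge3$ and $1/d\le q<1$, Theorem 1 and Lemma 6(iii) give the explicit bound
$$\frac{\mathbb ED}{H}\le\frac2{\sqrt{d-2}}\Big(a_{1/d}-a_q+\frac1{a_{1/d}}\Big).\tag{4}$$
The table evaluates both guarantees at $d=8192$, the hidden dimension of Llama-3-70B. The entries are values of the formulas; we ran no model experiments.

| $q$ | 0.5 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| $\sqrt{3q}$, from [12] | 1.225 | 0.548 | 0.173 | 0.055 |
| Bound (4) | **0.088** | **0.059** | **0.036** | **0.019** |

## 5 Conclusions and Limitations

We have determined what the miss probability guarantees about the calibration objective under a random rotation. The answer is sharp up to universal constants for all $d$ and $q$. In high dimension, over the ranges stated above, we also obtain its leading constant and its dependence on the budget.

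**Limitations.** Like (1), our results concern a Haar rotation that is independent of the selected set. They do not control a rotation optimized on that set. They use the population miss probability, which should be estimated with fresh directions. We have not determined the leading constant when $q>1/2$ or when $q$ is exponentially small in $d$. We have also not determined the effect of the budget when $q<1/d$.

## A Preliminary estimates

In all upper bounds we scale so that $H=1$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and put $J_\gamma(s)=\varphi(a_s)$. This function is concave and symmetric about $1/2$. It satisfies $J_\gamma(s)\ge sa_s$ and $\mathrm da_s/\mathrm ds=-1/J_\gamma(s)$. On $(0,1/2]$ we have $J_\gamma(s)\asymp s\sqrt{\log(1/s)}$. As $s\to0$ we have $J_\gamma(s)/s\sim a_s\sim\sqrt{2\log(1/s)}$.

We use three published results.

**Isoperimetry** [10]. If $f$ is $L$-Lipschitz on $S^{d-1}$ for the geodesic distance, then for $\theta\in(0,\pi]$ and $r\ge0$,
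$$\sigma(f>t)=v(\theta)\quad\Longrightarrow\quad\sigma(f>t-Lr)\ge v(\theta+r).\tag{5}$$
Likewise, if $f$ is 1-Lipschitz on $\mathbb R^d$ and $g$ is standard Gaussian, then $\Pr[f(g)>t]=\bar\Phi(a)$ implies $\Pr[f(g)>t-r]\ge\bar\Phi(a-r)$.

**Bakry–Ledoux inequality on the line** [2]. If a probability measure $\mu$ on an open interval has density $\rho=e^{-V}$ with $V''\ge1$, then at every point of the interval
$$\rho(z)\ge J_\gamma\big(\mu((z,\infty))\big).\tag{6}$$

**Needle decomposition** [8, Theorem 1.2]. Let $d\ge3$, and let $A\subset S^{d-1}$ be a Borel set with $0<\sigma(A)<1$. Then $\sigma$ is a mixture of probability measures $\mu$, called needles, each satisfying $\mu(A)=\sigma(A)$. Each needle lives on an open geodesic arc and has a smooth density $e^{-V}$ in arc length, with $V''\ge d-2$. This is the cited theorem applied to $\mathbf 1_A-\sigma(A)$. That function never vanishes, so one-point needles carry no mass.

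**Lemma 6 (Caps).**

*(i) For $0<s\le1/2$,*
$$J(s)\asymp s^{1-\frac1{d-1}}\sqrt{d\min\{d,\log(1/s)\}},\qquad \frac1{\sqrt d}+\frac\pi2-\theta_s\asymp\min\Big\{1,\sqrt{\frac{\log(1/s)}d}\Big\}.$$

*(ii) If $s\to0$ and $\log(1/s)=o(d)$, then $\cot\theta_s\sim\sqrt{2\log(1/s)/d}$ and $J(s)\sim s\sqrt{2d\log(1/s)}$.*

*(iii) For $d\ge3$ and $0<s<1$, we have $J(s)\ge\sqrt{d-2}\,J_\gamma(s)$.*

*Proof.* We have $v'(\theta)=c_d\sin^{d-2}\theta$ with $c_d\asymp\sqrt d$. Hence $J$ is symmetric about $1/2$ and nondecreasing on $(0,1/2]$. Also $v$ is log-concave, so $J(s)/s$ is nonincreasing. In particular, $J(s)/s\ge2c_d$ for $s\le1/2$.

Fix $s\le 1/2$, and put $\theta=\theta_s$ and $z=\sqrt d\cot\theta$. Since $v(\theta)\cos\theta\le c_d\int_0^\theta\sin^{d-2}y\cos y\,\mathrm dy$,
$$J(s)/s\ge(d-1)\cot\theta.\tag{7}$$
For the reverse direction, write
$$\frac s{J(s)}=\int_0^\theta(\cos y-\cot\theta\sin y)^{d-2}\,\mathrm dy.\tag{8}$$
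For $0\le y\le1/(2\sqrt d(1+z))$, the expression in parentheses is at least $1-1/d$. Such $y$ therefore lie below $\theta$, and the integrand there is at least $1/e$. Combining these bounds with $J(s)=c_d(1+z^2/d)^{-(d-2)/2}$ gives
$$J(s)/s\asymp\sqrt d\,(1+z),\qquad s\asymp(1+z)^{-1}(1+z^2/d)^{-(d-2)/2}.\tag{9}$$

If $z\le\sqrt d$, then (9) and $s\le1/2$ give $\log(1/s)\asymp(1+z)^2\lesssim d$. If $z\ge\sqrt d$, they give $s^{-1/(d-1)}\asymp z/\sqrt d$ and $\log(1/s)\gtrsim d$. Since $\pi/2-\theta=\arctan(z/\sqrt d)$, part (i) follows in both cases.

Under the assumptions of (ii), we have $z\to\infty$ and $z=o(\sqrt d)$. Then (9) gives $\log(1/s)\sim z^2/2$. Substitute $y=x/(z\sqrt d)$ in (8). The integrand tends to $e^{-x}$, so Fatou's lemma gives $J(s)/s\le(1+o(1))z\sqrt d$. Together with (7), this proves (ii).

Part (iii) is (6) after rescaling, because $(-\log v')''\ge d-2$. ∎

For a Borel set $A=-A\subseteq S^{d-1}$, let $p(A)$ be the probability that some row of $R$ lies in $A$.

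**Lemma 7 (Rows of a Haar rotation).** *Let $s=\sigma(A)>0$.*

*(i) We have*
$$\frac{sd}{sd+(1+\frac3{d+1})(1-s)}\le p(A)\le\min\{1,sd\}.$$
*In particular, $p(A)\ge\frac13\min\{1,sd\}$ and $1-p(A)\le2(1-s)/(sd)$.*

*(ii) As $d\to\infty$, we have $p(A)=(1+o(1))(1-e^{-sd})$, uniformly in $A$.*

*Proof.* Let $Tf(u)$ be the average of $f$ over the unit sphere of $u^\perp$. The eigenvalues of this operator are classical; see [9, Section 5]. On spherical harmonics of degree $2j$, the eigenvalue is
$$(-1)^j\prod_{i=1}^j\frac{2i-1}{d+2i-3}.$$
It equals $-1/(d-1)$ for $j=1$, and has modulus at most $3/(d^2-1)$ for $j\ge2$.

(i) Since $\mathbf 1_A$ is even, the covariance of $\mathbf 1_A(r_k)$ and $\mathbf 1_A(r_l)$ for $k\ne l$ is
$$\langle\mathbf 1_A,T\mathbf 1_A\rangle-s^2\le \frac{3s(1-s)}{d^2-1}.$$
The number $X$ of rows in $A$ therefore has mean $sd$ and variance at most $sd(1-s)(1+\frac3{d+1})$. Now use $(\mathbb EX)^2/\mathbb EX^2\le\Pr[X>0]\le\mathbb EX$.

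(ii) Part (i) covers the cases $sd\to0$ and $sd\to\infty$. Suppose that $sd\to\lambda\in(0,\infty)$. Fix $\delta\in(0,1)$ and put $k_0=\lfloor(1-\delta)d\rfloor$. The constants below may depend on $\delta$ and $\lambda$.

Let $s_k$ be the normalized measure of $A$ in the unit sphere of $\{r_1,\dots,r_k\}^\perp$, so that $s_0=s$. For $k<k_0$, the next row is conditionally uniform on that sphere. Moreover $s_{k+1}=T\mathbf 1_A(r_{k+1})$, with $T$ taken on the same sphere. Thus $(s_k)$ is a martingale, and
$$\mathbb E\big[(s_{k+1}-s_k)^2\mid r_1,\dots,r_k\big]\le C\big(d^{-2}\|P\|_2^2+d^{-4}s_k\big),\tag{10}$$
where $P$ is the degree-two component of $\mathbf 1_A$ on that sphere.

Write $P(u)=u^{\mathsf T}Wu$, where $W$ is symmetric with trace zero. For a standard Gaussian vector $g$,
$$\mathbb EP(g)^4=48\operatorname{tr}W^4+12(\operatorname{tr}W^2)^2\le15\big(\mathbb EP(g)^2\big)^2.$$
Since $\mathbb E\|g\|_2^8\ge(\mathbb E\|g\|_2^4)^2$, it follows that $\|P\|_4\le2\|P\|_2$ on the sphere. Hölder's inequality gives $\|P\|_2^2=\int_AP\le2s_k^{3/4}\|P\|_2$. Hence $\|P\|_2^2\le\min\{s_k,4s_k^{3/2}\}$.

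Summing (10) with the bound $s_k$ gives $\mathbb Es_k^2=O(d^{-2})$, and therefore $\mathbb Es_k^{3/2}=O(d^{-3/2})$. Summing again with the bound $4s_k^{3/2}$ gives $\mathbb E(s_k-s)^2=O(d^{-5/2})$ for all $k\le k_0$.

Let $\pi_k$ be the probability that the first $k$ rows avoid $A$. Then
$$|\pi_{k+1}-(1-s)\pi_k|\le\mathbb E|s_k-s|=O(d^{-5/4}).$$
It follows that $\pi_{k_0}=(1-s)^{k_0}+O(d^{-1/4})\to e^{-(1-\delta)\lambda}$. The remaining rows meet $A$ with probability at most $\delta\lambda+o(1)$. Let $\delta\to0$. ∎

For a finite set $Y$ containing a nonzero point, the law of $h_Y$ under $\sigma$ has no atoms. For $s\in(0,1)$, let $Q_Y(s)$ be the least $t$ with $\sigma(h_Y>t)=s$. We write $Q$ and $Q_{\mathcal I}$ for the quantiles of $h$ and $h_{\mathcal I}$. Both are defined when $q(\mathcal I)<1$.

**Lemma 8 (The objective is close to a quantile).** *If such a set $Y$ lies in the unit ball, then*
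$$|\mathbb EF_Y-Q_Y(1/d)|\lesssim(d\log d)^{-1/2}.$$

*Proof.* Put $t_*=Q_Y(1/d)$. By (5), for $t\geq 0$,
$$\sigma(h_Y>t_*+t)\le v(\theta_{1/d}-t),\qquad\sigma(h_Y>t_*-t)\ge v(\theta_{1/d}+t).$$
Applying Lemma 7(i) and integrating over $t$ gives
$$\mathbb E(F_Y-t_*)_+\le\int_0^{1/d}\frac{sd}{J(s)}\,\mathrm ds,\qquad\mathbb E(t_*-F_Y)_+\le\frac2d\int_{1/d}^1\frac{1-s}{sJ(s)}\,\mathrm ds.$$
The first expression is at most $1/(dJ(1/d))\lesssim(d\log d)^{-1/2}$.

In the second expression, the range $[1/2,1]$ contributes $O(d^{-3/2})$, because $J(s)\ge2c_d(1-s)$ there. The range $[1/d,1/2]$ contributes $O((d\log d)^{-1/2})$, by Lemma 6(i) and the estimate
$$\int_{1/d}^{1/2}\frac{\mathrm ds}{s^2\sqrt{\log(1/s)}}\lesssim\frac d{\sqrt{\log d}}.\tag{11}$$
This proves the lemma. ∎

**Lemma 9 (Continuous examples suffice).** *Let $Y,Z$ be nonempty compact subsets of the unit ball with $\sigma(h_Z>h_Y)\le q$. Then $\Delta(d,q)\ge\mathbb E(F_Z-F_Y)_+$.*

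*Proof.* We may assume that the right side is positive. Fix $\eta\in(0,1)$. Approximating $\operatorname{conv}(\pm Y)$ from inside, within its linear span, gives a finite set $Y'$ with $(1-\eta)h_Y\le h_{Y'}\le h_Y$. Choose $Z'$ in the same way. Take $\mathcal A=Y'\cup(1-\eta)Z'$, and select $Y'$.

A miss implies $h_Z>h_Y$, so $q(\mathcal I)\le q$. Also $H\le1$ and $D\ge(F_Z-F_Y)_+-2\eta$. Let $\eta\to0$. ∎

## B Proof of Theorem 1

**Upper bound.** The function $f=h-h_{\mathcal I}$ is nonnegative and 2-Lipschitz, and $\sigma(f>0)\le q$. By (5),
$$\sigma(f>t)\le v(\theta_q-t/2),\qquad t\ge0.\tag{12}$$
Evaluating both objectives at a row that attains $F$ shows that $D\le\max_kf(r_k)$. Hence $\Pr[D>t]\le\min\{1,d\,v(\theta_q-t/2)\}$. Integration gives $\mathbb ED\le2\Psi_d(q)$.

**Lower bound for $q\le1/2$.** Put $\alpha=\theta_{q/2}<\pi/2$. Let $\Theta\in[0,\pi/2]$ be the smallest angle between a row of $R$ and $\pm e_1$. The set $A_\theta=\{u:|u_1|>\cos\theta\}$ has measure $2v(\theta)$, and $\Pr[\Theta<\theta]=p(A_\theta)$. By Lemma 7(i),
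$$\mathbb E(\alpha-\Theta)_+=\int_0^\alpha p(A_\theta)\,\mathrm d\theta\ge\tfrac13\Psi_d(q/2)\ge\tfrac1{12}\Psi_d(q).\tag{13}$$
The last step uses the substitution $s\mapsto2s$ and the monotonicity of $J$ on $(0,1/2]$.

Suppose first that $\alpha\ge\pi/6$. Let $Y$ be the centered ball of radius $\cos\alpha$, and let $Z=\{e_1\}$. The miss set is $A_\alpha$, which has measure $q$. When $\Theta<\alpha$, concavity of the cosine gives
$$F_Z-F_Y=\cos\Theta-\cos\alpha\ge\frac{1-\cos\alpha}\alpha(\alpha-\Theta)\ge\frac{\alpha-\Theta}4 .$$

Suppose next that $\alpha<\pi/6$. Take
$$Y=\{(y_1,y'):|y_1|\le\tfrac12,\ \|y'\|_2\le\tfrac14\},\qquad Z=\{(\tfrac12+\tfrac14\tan\alpha)e_1\}.$$
At a unit vector making angle $\theta\le\pi/2$ with $\pm e_1$, we have
$$h_Y=\tfrac12\cos\theta+\tfrac14\sin\theta,\qquad h_Z-h_Y=\frac{\sin(\alpha-\theta)}{4\cos\alpha}.$$
The miss set is again $A_\alpha$.

Assume that $\Theta<\alpha$. The first column of $R$ is a unit vector, so every row other than the closest one has first coordinate at most $\sin\Theta$ in modulus. On those rows,
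$$h_Y\le\tfrac12\sin\Theta+\tfrac14\le\tfrac12\cos\Theta+\tfrac14\sin\Theta .$$
The closest row therefore attains both objectives. Hence $F_Z-F_Y\ge\frac14\tan(\alpha-\Theta)\ge\frac14(\alpha-\Theta)$.

In both cases, Lemma 9 and (13) give $\Delta(d,q)\ge\Psi_d(q)/48$.

**Lower bound for $q>1/2$.** Let $Y=\{e_1\}$, and let $Z$ be the centered ball of radius $\cos\theta_{1-q}=\sin(\theta_q-\pi/2)$. The miss probability is $2q-1\le q$. Moreover,
$$\mathbb EF_Y=\mathbb E\cos\Theta\le\mathbb E(\pi/2-\Theta)\le2\Psi_d(1/2).$$
Lemma 9 gives $\frac2\pi(\theta_q-\frac\pi2)\le\Delta(d,q)+2\Psi_d(1/2)$. The previous case and monotonicity give $\Psi_d(1/2)\le48\Delta(d,q)$. Therefore
$$\Psi_d(q)=\Psi_d(1/2)+\theta_q-\frac\pi2\le\Big(48+\frac{97\pi}2\Big)\Delta(d,q)\le201\,\Delta(d,q).$$

**The four regimes.** Both $J(s)$ and $s/J(s)$ are nondecreasing on $(0,1/2]$. For $q\le1/d$, this gives $\Psi_d(q)\asymp q^2d/J(q)$. Lemma 6(i) then yields the first two regimes.

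For $1/d\le q\le1/2$, the same lemma gives
$$\Psi_d(q)\asymp\frac1{\sqrt{d\log d}}+\int_{1/d}^q\frac{\mathrm ds}{s\sqrt{d\log(1/s)}}\asymp\frac{1+\log(qd)}{\sqrt{d\log d}}.$$
For $q\ge1/2$, apply the second estimate in Lemma 6(i) to $\Psi_d(q)=\Psi_d(1/2)+\pi/2-\theta_{1-q}$. ∎

## C Proof of Theorem 2

We first verify (2). When $qd=O(1)$, substitute $s=qx$ and use dominated convergence. When $qd\to\infty$, replace $1-e^{-sd}$ by $\mathbf 1\{s>1/d\}$. By (11), this changes $\Gamma_d(q)$ by $O((d\log d)^{-1/2})$. The main term has order $\log(qd)/\sqrt{d\log d}$, so the change is negligible.

### C.1 The lower bound

Use the ball and spike from Appendix B, with $\alpha=\theta_{q/2}$. By Lemma 9,
$$\Delta(d,q)\ge\int_0^\alpha p(A_\theta)\sin\theta\,\mathrm d\theta=\int_0^qp(A_{\theta_{s/2}})\frac{\sin\theta_{s/2}}{2J(s/2)}\,\mathrm ds.$$
Put $q_0=\min\{q,1/d\}$ and $q_1=\min\{q,1/\log d\}$. By Lemmas 6(ii) and 7(ii), the integrand equals
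$$(1+o(1))\frac{1-e^{-sd}}{s\sqrt{2d\log(1/s)}}$$
uniformly on $[q_0^2,q_1]$.

The range $[0,q_0^2]$ accounts for an $O(q_0)$ fraction of $\Gamma_d(q)$. The range $(q_1,q]$ is nonempty only if $q>1/\log d$. It then contributes $O(\sqrt{\log\log d/d})$, whereas $\Gamma_d(q)\sim\sqrt{2\log d/d}$. Hence $\Delta(d,q)\ge(1-o(1))\Gamma_d(q)$.

### C.2 The upper bound when $qd\to\infty$

For every $t$ we have $\sigma(h>t)\le\sigma(h_{\mathcal I}>t)+q$. Thus $Q_{\mathcal I}(1/d)\ge Q(q+1/d)$. Lemma 8, inequality (5) and Lemma 6(iii) give
$$\begin{aligned}\mathbb ED&\le\theta_{q+1/d}-\theta_{1/d}+O\big((d\log d)^{-1/2}\big)\\&\le\frac1{\sqrt{d-2}}\int_{1/d}^{q+1/d}\frac{\mathrm ds}{J_\gamma(s)}+o(\Gamma_d(q)).\end{aligned}$$
The part of the integral over $[q,q+1/d]$ is at most $1/(dJ_\gamma(1/d))=O(1/\sqrt{\log d})$, which is negligible. The part over $(q_1,q]$ is negligible as in Section C.1. On $[1/d,q_1]$ we have $J_\gamma(s)\sim s\sqrt{2\log(1/s)}$ uniformly. By (2), $\mathbb ED\le(1+o(1))\Gamma_d(q)$.

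### C.3 The upper bound when $qd=O(1)$

Put $\kappa=d-2$ and $\beta=J_\gamma(q)/q$. Then $\beta\sim\sqrt{2\log(1/q)}$, so $\beta\to\infty$ and $\beta=o(\sqrt d)$.

**Step 1: truncating the selected objective.** Define
$$m=Q_{\mathcal I}(1/2),\qquad t_0=m-3/\sqrt d,\qquad f_0=h-\max\{h_{\mathcal I},t_0\}.$$

Fix a unit vector $u$. Let $x$ be uniform on the sphere, and let $x'$ be its normalized projection onto $u^\perp$. Then $x'$ is uniform on the unit sphere of $u^\perp$, and $\|x-x'\|_2\le\sqrt2|u^{\mathsf T}x|$. Chebyshev's inequality gives $\Pr[|u^{\mathsf T}x|>2/\sqrt d]\le1/4$. Therefore $h_{\mathcal I}(x')\ge t_0$ with probability at least $1/4$.

Applying Lemma 7(i) in $u^\perp$, we obtain, for every $k$ and $u$,
$$\Pr[F_{\mathcal I}<t_0\mid r_k=u]\le\frac6{d-1}.$$
If $F_{\mathcal I}\ge t_0$, then $D\le\max_kf_0(r_k)_+$. In all cases $D\le\sum_kf(r_k)$, where $f=h-h_{\mathcal I}$. Hence
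$$\mathbb ED\le\mathbb E\max_kf_0(r_k)_++\frac{6d}{d-1}\int f\,\mathrm d\sigma.\tag{14}$$
By (12), $\int f\,\mathrm d\sigma\le2q^2/J(q)=O(\Gamma_d(q)/d)$. The last term in (14) is therefore negligible.

**Step 2: a tail bound with the correct exponent.** Fix $\varepsilon\in(0,1)$. We claim that, for all sufficiently large $d$, uniformly over instances and $y\ge0$,
$$\sigma(\sqrt\kappa f_0>y)\le q\,e^{-\beta y/(1+2\varepsilon)}+\varepsilon q\,e^{-\beta y/2}.\tag{15}$$

The set $A=\{f_0>0\}$ has measure at most $q$, and we may assume that its measure is positive. Take a needle decomposition for $A$. Parametrize each needle $\mu$ by $z=\sqrt\kappa\times\text{arc length}$. Its density $\rho$ is then log-concave and satisfies (6).

On the needle, consider the functions
$$w=\sqrt\kappa\,(h_{\mathcal I}-t_0)_+,\qquad\psi=\sqrt\kappa f_0=\sqrt\kappa(h-t_0)-w.$$
Both $w$ and $\sqrt\kappa h$ are 1-Lipschitz in $z$. Along a unit-speed geodesic $u(\cdot)$ we have $u''=-u$. Thus $w$ is a maximum of functions whose second derivatives in $z$ are at least $-1/\sqrt\kappa$. It follows that
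$$w(z)+\frac{z^2}{2\sqrt\kappa}\ \text{ is convex.}\tag{16}$$

By (5) and Lemma 6(iii),
$$\int w\,\mathrm d\sigma\le3+\sqrt\kappa\int(h_{\mathcal I}-m)_+\,\mathrm d\sigma\le3+\int_0^{1/2}\frac s{J_\gamma(s)}\,\mathrm ds\le4 .$$
Call a needle *good* if $\int w\,\mathrm d\mu\le4/\varepsilon$. The other needles have total weight at most $\varepsilon$. Put $\Lambda=16/\varepsilon$. A good needle satisfies $\mu(w>\Lambda)\le1/4$.

Since $\mu(A)\le q<1/4$, every needle has a point $z_0$ between its quartiles with $\psi(z_0)\le0$. On a good needle we can also require $w(z_0)\le\Lambda$.

Let $(z_1,z_2)$ be a component of $\{\psi>0\}$ to the right of $z_0$. Components to the left are handled by reflection. We have $z_1\ge z_0$ and $\psi(z_1)=0$. For $z\in(z_1,z_2)$, put
$$U(z)=\mu((z,z_2)),\qquad s(z)=\mu((z,\infty)),\qquad r=z-z_0 .$$
Then $U\le q$ and $U\le s\le3/4$. By (6), and the symmetry and concavity of $J_\gamma$,
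$$\rho\ge J_\gamma(s)\ge J_\gamma(U)\ge\beta U.\tag{17}$$

We now show that, on a good needle,
$$\psi'(z)\le\frac{1+2\varepsilon}\beta\,\frac{\rho(z)}{U(z)}\quad\text{for almost every }z\in(z_1,z_2).\tag{18}$$
Suppose first that $\Lambda/\varepsilon\le r\le2\varepsilon\sqrt\kappa$. By (16), and since $w\ge0$,
$$w'(z)\ge\frac{w(z)-w(z_0)}r-\frac r{2\sqrt\kappa}\ge-2\varepsilon .$$
Thus $\psi'\le1+2\varepsilon$, and (18) follows from (17).

Outside this range we still have $\psi'\le2$, so it suffices to show that $\rho\ge2\beta U$. There are three cases, and in each the last inequality holds for large $d$.

- Suppose $r>2\varepsilon\sqrt\kappa$. By (6), the function $z\mapsto a_{s(z)}$ has derivative at least one. Hence $a_s\ge a_{3/4}+r\ge r-1$. Since $\beta=o(\sqrt d)$, we get $\rho\ge sa_s\ge(r-1)U\ge2\beta U$.
- Suppose $r<\Lambda/\varepsilon$ and $s\ge\sqrt q$. Then $\rho\ge J_\gamma(\sqrt q)\ge2J_\gamma(q)\ge2\beta U$.
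- Suppose $r<\Lambda/\varepsilon$ and $s<\sqrt q$. The tail of a log-concave measure is log-concave, so $-\log s(z)$ is convex. Since $s(z_0)\ge1/4$,
$$\frac\rho U\ge\frac\rho s\ge\frac1r\log\frac{s(z_0)}{s(z)}\ge\frac\varepsilon\Lambda\log\frac1{4\sqrt q}\ge2\beta .$$

This proves (18). Since $U'=-\rho$, integration from $z_1$ gives
$$\psi(z)\le\frac{1+2\varepsilon}\beta\log\frac{U(z_1)}{U(z)}.$$
The part of $(z_1,z_2)$ on which $\psi>y$ therefore has $\mu$-measure at most $U(z_1)e^{-\beta y/(1+2\varepsilon)}$. The masses of the components sum to $\mu(A)\le q$. Thus $\mu(\psi>y)\le qe^{-\beta y/(1+2\varepsilon)}$ on a good needle.

On any other needle, (17) and $\psi'\le2$ give the same bound with $2$ in place of $1+2\varepsilon$. Averaging over the needles proves (15).

**Step 3: the maximum over rows.** The level sets of $f_0$ are symmetric, so Lemma 7(ii) applies to them. Using (15) and the inequality $1-e^{-x-x'}\le1-e^{-x}+x'$ for $x,x'\geq0$, we obtain
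$$\begin{aligned}\sqrt\kappa\;\mathbb E\max_kf_0(r_k)_+&\le(1+o(1))\int_0^\infty\Big[1-\exp\big(-qd\,e^{-\beta y/(1+2\varepsilon)}\big)+\varepsilon qd\,e^{-\beta y/2}\Big]\mathrm dy\\&=(1+o(1))\frac{(1+2\varepsilon)\operatorname{Ein}(qd)+2\varepsilon qd}\beta .\end{aligned}$$
Since $qd$ is bounded, $qd=O(\operatorname{Ein}(qd))$. Insert this estimate in (14), let $d\to\infty$, and then let $\varepsilon\to0$. By (2), $\Delta(d,q)\le(1+o(1))\Gamma_d(q)$. ∎

## D Proof of Theorem 4

Let $g\sim\mathcal N(0,I_d)$. Define the Gaussian quantiles $G$ and $G_{\mathcal I}$ by
$$\Pr[h(g)>G(s)]=\Pr[h_{\mathcal I}(g)>G_{\mathcal I}(s)]=s .$$
They are unique, because both tail functions are continuous and strictly decreasing on $[0,\infty)$.

**Lemma 10 (Quantile growth under a budget).** *Suppose that $|\mathcal I|\le B$, $B\ge2$ and $h_{\mathcal I}\not\equiv0$. For $0<s'\le s<1$,*
$$G_{\mathcal I}(s')\ge G_{\mathcal I}(s)\sqrt{\frac{\log(2B/s')}{\log(2B/s)}} .$$

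*Proof.* List the distinct nonzero vectors among $\pm x_i$, $i\in\mathcal I$, as $y_1,\dots,y_k$, where $k\le2B$. For $t>0$, put
$$S(t)=\Pr[h_{\mathcal I}(g)>t],\qquad t_j=\frac{t}{\|y_j\|_2},\qquad\omega_j=\Pr\big[y_i^{\mathsf T}g<t\ \forall i\ne j\ \big|\ y_j^{\mathsf T}g=t\big].$$
Splitting according to the maximizing index shows that $S$ is absolutely continuous, and that $-tS'(t)=\sum_j\omega_jt_j\varphi(t_j)$ almost everywhere.

Consider the sets
$$C_j=\{z+\lambda y_j:\ \lambda>0,\ y_j^{\mathsf T}z=t,\ y_i^{\mathsf T}z<t\ \forall i\ne j\}.$$
They lie outside the convex set $\{h_{\mathcal I}\le t\}$. They are disjoint, because $z$ is the nearest point of that set to $z+\lambda y_j$. Their Gaussian measures are $p_j=\omega_j\bar\Phi(t_j)$, so $\sum_jp_j\le S(t)$.

For $x>0$ we have the standard bounds $x\varphi(x)\le(1+x^2)\bar\Phi(x)$ and $\bar\Phi(x)\le\frac12e^{-x^2/2}$. They give
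$$-tS'(t)\le\sum_jp_j(1+t_j^2)\le2\sum_jp_j\log\frac1{p_j}\le2S(t)\log\frac{2B}{S(t)} .$$
The last step uses Jensen's inequality and the fact that $x\log(2B/x)$ increases on $(0,1]$. Thus $t^{-2}\log(2B/S(t))$ is nonincreasing, which proves the lemma. ∎

For the rest of the proof, write $n=\log d$, $\ell=\log(1/q)$ and $b=\log B$. By (3),
$$\max\Big\{\frac\ell n,\frac\ell{\ell+b}\Big\}\le\tau^2\le\frac\ell n+\frac\ell{\ell+b}.\tag{19}$$
Apply Lemmas 8 and 6(ii) to a single unit vector. This shows that every instance with $H=1$ satisfies
$$\mathbb EF\ge(1-o(1))\sqrt{2n/d}.\tag{20}$$

**The guarantee.** Theorem 2 gives $\Delta(d,q)\le(1-\sqrt{\ell/n}+o(1))\sqrt{2n/d}$. By (19), this is the required upper bound if $\ell/b\to0$ or $\ell/n\to1$. We may therefore assume that $b=O(\ell)$ and $q\ge2/d$. In particular, $q\to0$ and $b=O(n)$.

Put $m=G(2q)$. Some activation has norm one, so $m\ge a_q$. Since $\Pr[h(g)\ne h_{\mathcal I}(g)]\le q$, we also have $G_{\mathcal I}(q)\ge m$. Gaussian isoperimetry and Lemma 10 give
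$$G\big(\tfrac1{2d}\big)\le m+a_{1/(2d)}-a_{2q},\qquad G_{\mathcal I}\big(\tfrac2d\big)\ge\chi m,\qquad\chi:=\sqrt{\frac{\log(Bd)}{\log(2B/q)}}\ge1 .$$
Subtracting, and using $a_q-a_{2q}=o(1)$ and $\chi a_q\sim\tau\sqrt{2n}$, we obtain
$$G\big(\tfrac1{2d}\big)-G_{\mathcal I}\big(\tfrac2d\big)\le a_{1/(2d)}-a_{2q}-(\chi-1)a_q=(1-\tau+o(1))\sqrt{2n}.\tag{21}$$
A union bound gives $G_{\mathcal I}(2/d)\le\sqrt{2\log(Bd)}$. Both quantiles in (21) are therefore $O(\sqrt n)$.

We now pass to the sphere. By Gaussian concentration, there is $\xi=O(\sqrt n)$ with $\Pr[|\|g\|_2-\sqrt d|>\xi]\le1/(2d)$. The functions $h$ and $h_{\mathcal I}$ are homogeneous, so
$$Q(1/d)\le\frac{G(1/(2d))}{\sqrt d-\xi},\qquad Q_{\mathcal I}(1/d)\ge\frac{G_{\mathcal I}(2/d)}{\sqrt d+\xi}.$$
Lemma 8 and (21) now give $\mathbb ED\le(1-\tau+o(1))\sqrt{2n/d}$.

This proves the upper bound on $\Delta_B$ in all cases. Combining it with (20) gives $\mathbb EF_{\mathcal I}/\mathbb EF\ge\tau-o(1)$.

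**A matching instance.** If $\tau\to1$, the reverse inequalities are trivial. We may therefore assume that $\tau$ is bounded away from one, so that $\ell=O(b)$ by (19). We may also assume that $b\le n^2$. Indeed, by (19), reducing a larger budget to $\lfloor e^{n^2}\rfloor$ changes $\tau$ by $o(1)$.

Let $w_1,\dots,w_B$ be independent uniform unit vectors in $e_1^\perp$. Define $t_B$ by $\Pr[w_1^{\mathsf T}e_2>t_B]=b^2/B$. Lemma 6(ii), in dimension $d-1$, gives $t_B\sim\sqrt{2b/d}$. Put
$$t_q=\cot\theta_{q/4},\qquad\zeta=\frac{t_q}{t_B},\qquad y_j=\frac{\zeta^2e_1+\zeta w_j}{1+\zeta^2}.$$
Take $\mathcal A=\{e_1,y_1,\dots,y_B\}$, and select the points $y_j$. Since $\|y_j\|_2^2=\zeta^2/(1+\zeta^2)<1$, we have $H=1$.

Write a unit vector as $u=u_1e_1+u'$ with $u'\perp e_1$. Suppose that $|u_1|\le t_q\|u'\|_2$, and that $\operatorname{sgn}(u_1)\,w_j^{\mathsf T}u'>t_B\|u'\|_2$ for some $j$. Then
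$$|y_j^{\mathsf T}u|\ge\frac{\zeta^2|u_1|+t_q\|u'\|_2}{1+\zeta^2}\ge|u_1|,$$
so $u$ is not a miss.

The first condition fails on a set of measure $q/2$. For almost every fixed $u$, the second fails with probability $(1-b^2/B)^B\le e^{-b^2}$. This is eventually at most $q/2$, because $\ell=O(b)$. By Fubini's theorem, we can fix the $w_j$ so that $q(\mathcal I)\le q$.

By Lemma 6, $t_q^2\sim2\ell/d$ if $q\to0$, and $t_q^2=O(1/d)$ if $q$ is bounded away from zero. In either case,
$$\|y_j\|_2^2\le(1+o(1))\frac\ell{\ell+b}+O(1/b).$$
Each variable $\pm r_k^{\mathsf T}y_j$ is sub-Gaussian with variance proxy $\|y_j\|_2^2/d$. There are $2Bd$ such variables, so
$$\mathbb EF_{\mathcal I}\le\|y_1\|_2\sqrt{\frac{2\log(2Bd)}d}\le(\tau+o(1))\sqrt{\frac{2n}d}.$$
Together with (20), this gives $\mathbb ED\ge(1-\tau-o(1))\sqrt{2n/d}$ and $\mathbb EF_{\mathcal I}/\mathbb EF\le\tau+o(1)$. ∎
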